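# How many covariates survive the removal of censoring?

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The optHSIC test of Rindt, Sejdinovic and Steinsaltz uses optimal transport to replace $n$ right-censored observations by uncensored ones, so that a permutation test can be applied. We ask how large the dimension $d$ of the covariate may be before such a replacement destroys information, and we answer this for Gaussian covariates.

The optimal transport transformation is asymptotically lossless if and only if $d=o(\log n)$. It leaves an explicit share of the events with their own covariate, and gives each of the others a covariate at correlation $\sqrt{1-n^{-2/d}}$. No other metric or coupling in the algorithm raises this threshold. Among all transformations whose output is distribution-free under covariate-dependent censoring, however, a lossless one exists if and only if $d=o(n)$. We construct one that runs in polynomial time. When $d\gg n$, we determine exactly the largest share of the Fisher information that can be kept.

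## 2 Introduction

We study how much of the dependence between a covariate and a lifetime remains when censoring is removed from a dataset. Rindt, Sejdinovic and Steinsaltz (2019), henceforth RSS, remove it by solving an optimal transport problem at each event time. Their transformation has two aims: the output should be suitable for a permutation test, and it should retain the dependencies of the input. Their theory for optHSIC concerns the first aim. Fernández et al. (2023) state that the transformation loses information, and support this by simulation. To our knowledge the loss has not been quantified, and it has not been asked whether the first aim forces it.

Other approaches work with the censored data directly. Permutation versions of the log-rank test are exact under equal censoring and approximate otherwise (Janssen, 1991; Neuhaus, 1993). Heinze et al. (2003) and Wang et al. (2010) combine permutations with estimated censoring distributions. The kernel log-rank test of Fernández et al. is calibrated asymptotically. These methods concern a few groups or a fixed dimension.

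We show that the loss is governed by the dimension, and that there are two thresholds. The first, $d\asymp\log n$, arises because RSS transport one event at a time. The second, $d\asymp n$, holds for every transformation with distribution-free output. Between them the loss can be avoided entirely.

Several of our tools come from other problems:

- Gupta et al. (2019) use a sequential coupling like that of RSS for online matching.
- The constant $\sqrt{1-n^{-2/d}}$ is familiar from spherical caps and information-constrained transport (Bai et al., 2020).
- One of our upper bounds adapts the barycenter argument of fair regression (Chzhen et al., 2020; Le Gouic et al., 2020).
- Our lossless transformation builds on the martingale coupling that Eldan et al. (2020) use to prove central limit theorems.

Section 3 defines the transformations and the measure of information. Section 4 analyses the transformation of RSS. Section 5 gives limits for all transformations, and Section 6 constructs a lossless one. Section 7 evaluates the formulas in an example. The proofs are in the Appendix.

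## 3 Background Material

### 3.1 Right-censored lifetimes

We observe $D=((X_i,Z_i,\Delta_i))_{i=1}^n$, where $Z_i=\min(T_i,C_i)$ and $\Delta_i=1\{T_i\le C_i\}$. The dimension $d\ge2$ may depend on $n$. We write $\mathbf X$ for the $n\times d$ matrix of covariates, and $\kappa$ for positive absolute constants.

**Assumption 1:** The triples $(X_i,T_i,C_i)$ are i.i.d., $X\sim N(0,I_d)$, $T$ has a density, and $C\perp T\mid X$.

A *null law* satisfies Assumption 1 and $T\perp X$. Its censoring may depend on $X$ in any way. Let $F$ be the distribution function of $T$ and $\Lambda=-\log(1-F)$. Let $H(t)=P(Z\le t,\Delta=1)$ and $a=P(\Delta=1)$.

The observed event times are $t_1<\dots<t_N$. At $t_k$ the individual $\iota_k$ fails. The set at risk is then $\mathrm{AR}_k=\{i:Z_i\ge t_k\}$, with size $Y_k$ and mean covariate $\bar X_k$. Under a null law, $\iota_k$ is uniform on $\mathrm{AR}_k$ given $\mathbf X$, $t_k$ and the history before $t_k$. We write $\mathcal T$ for the ordered list of pairs $(Z_i,\Delta_i)$ without their labels. Tied censoring times are ordered at random.

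A transformation must be valid under every null law. We mostly evaluate its efficiency when censoring happens to be independent of the covariate, as in the main power study of RSS.

**Assumption 2:** The law is a null law with $C\perp X$. The distributions of $T$ and $C$ do not depend on $n$, and $F(C)$ is not constant.

Under Assumption 2, put $G(t)=P(C\ge t)$, so that $dH=G\,dF$, and define
$$\eta=\frac{\int G^2\,dF}{\int G\,dF}.$$
This is the probability that an observed event would be observed again under a fresh censoring time. We have $0<\eta<1$ because $F(C)$ is not constant.

### 3.2 Transformations and their efficiency

**Definition 3.1.** A *transformation* is a possibly randomized map from $D$ to synthetic lifetimes $\tilde T\in\mathbb R^n$. It is *calibrated* if there is an exchangeable law $\nu$ such that, under every null law, $\tilde T$ has law $\nu$ and is independent of $\mathbf X$.

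After a calibrated transformation, every permutation test on $((X_i,\tilde T_i))_{i=1}^n$ is exact. If the output of some transformation is merely exchangeable given $\mathbf X$ under every null law, then its ranks, with ties broken at random, are calibrated.

In the Cox model with cumulative hazard $\Lambda(t)e^{\beta^\top x}$, the score at $\beta=0$ is
$$S=\sum_{i=1}^nM_iX_i,\qquad M_i=\Delta_i-\Lambda(Z_i).$$
Given all covariates and censoring times, the $M_i$ are independent and centered, with variances $F(C_i)$. So $E\|S\|^2=nda$ under Assumption 2. The score of the transformed data is $E[S\mid\mathbf X,\tilde T]$.

**Definition 3.2.** The *efficiency* of a transformation is the ratio of the traces of the two Fisher information matrices:
$$\mathrm{Eff}=\frac{E\|E[S\mid\mathbf X,\tilde T]\|^2}{E\|S\|^2}.$$
A sequence of transformations is *lossless* if $\mathrm{Eff}\to1$.

### 3.3 The optimal transport transformation

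> **Algorithm 1: Sequential transformation**
>
> 1. Set $L_1=\{1,\dots,n\}$.
> 2. For $k=1,\dots,N$, choose a coupling $P_k$ of $\mathrm{Uniform}(\mathrm{AR}_k)$ and $\mathrm{Uniform}(L_k)$. Draw $\sigma_k$ from $P_k$ conditioned on its first coordinate being $\iota_k$. Set $L_{k+1}=L_k\setminus\{\sigma_k\}$.
> 3. Let $\sigma_{N+1},\dots,\sigma_n$ list $L_{N+1}$ in uniformly random order.
>
> **Output:** the ranks $\tilde T_{\sigma_k}=k$.

The coupling $P_k$ may depend on $\mathbf X$, on $t_k$ and on everything that happened before $t_k$. The *OT transformation* of RSS chooses $P_k$ to minimize $\sum_{i,j}P_k(i,j)\|X_i-X_j\|$. If there are several minimizers, we assume that the choice uses the covariates only through their pairwise distances.

RSS attach the time $t_k$ to $X_{\sigma_k}$ for $k\le N$, and the largest observed time to the remaining covariates. Their dataset is therefore a function of $(\mathbf X,\sigma,\mathcal T)$.

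The following observation is implicit in RSS. See also Lemma 2.2 of Gupta et al.

**Lemma 3.1.** *Every sequential transformation is calibrated. Under Assumption 2, $\sigma$ is also independent of $(\mathbf X,\mathcal T)$.*

*Proof.* Appendix A.2.

## 4 Information retained by optimal transport

### 4.1 What happens to a covariate

We first describe the optimal coupling. Put
$$p_k=\frac{Y_k}{n-k+1},\qquad p(t)=\frac{P(Z\ge t)}{1-H(t)},\qquad \rho_n=\sqrt{1-n^{-2/d}}.$$

**Lemma 4.1.** *For the OT transformation, almost surely $\mathrm{AR}_k\subseteq L_k$ for all $k\le N$. The coupling $P_k$ gives mass $p_k/Y_k$ to each pair $(i,i)$ with $i\in\mathrm{AR}_k$. The remainder is $1-p_k$ times an optimal coupling $Q_k$ of $\mathrm{Uniform}(\mathrm{AR}_k)$ and $\mathrm{Uniform}(L_k\setminus\mathrm{AR}_k)$.*

*Proof.* Appendix A.2.

So the $k$-th event keeps its own covariate with probability $p_k$. The next theorem says what it receives otherwise. For $f:\mathbb R^2\to\mathbb R$, let $\bar f(r)$ be the expectation of $f$ at a pair of standard normal variables with correlation $r$.

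**Theorem 4.1.** *Let Assumption 2 hold and $\rho_n\to\rho\in[0,1]$. Let $u\in\mathbb R^d$ be a deterministic unit vector, $w$ a bounded measurable function, and $f$ a continuous function of polynomial growth. For the OT transformation,*
$$\frac1n\sum_{k=1}^Nw(t_k)\,f(u^\top X_{\iota_k},u^\top X_{\sigma_k})\ \xrightarrow{P}\ \int w\,\big\{p\,\bar f(1)+(1-p)\,\bar f(\rho)\big\}\,dH.$$

*Proof.* Appendix A.3.

### 4.2 Local power

Let $\psi$ be the Hermite polynomial of degree $m\ge1$, normalized to have variance one, and let $\psi_i=\psi(u^\top X_i)$. The case $m=1$ is a linear effect, and $m=2$ is a U-shaped effect. The weighted log-rank statistic of the transformed dataset is
$$V_w=\frac1{\sqrt n}\sum_{k=1}^Nw(t_k)\Big(\psi_{\sigma_k}-\frac1{|L_k|}\sum_{i\in L_k}\psi_i\Big).$$
Define $r_m(t)=p(t)+(1-p(t))\rho^m$.

**Corollary 4.1.** *In the setting of Theorem 4.1, consider the alternatives with cumulative hazard $\Lambda(t)\exp\{\theta\psi(u^\top x)/\sqrt n\}$. Under them,*
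$$V_w\Rightarrow N\Big(\theta\int w\,r_m\,dH,\ \int w^2\,dH\Big).$$
*The best weight is $w=r_m$. Its Pitman efficiency relative to the score test on the original data is $a^{-1}\int r_m^2\,dH$.*

*Proof.* Appendix A.4.

For these statistics, the transformation thus multiplies an effect of degree $m$ at time $t$ by $r_m(t)$.

### 4.3 Fisher information

One might hope to recover the loss with another statistic, or to avoid it with another metric. The next theorem shows that neither can remove it.

**Theorem 4.2.** *Let Assumption 2 hold and $\rho_n\to\rho$.*

*(a) The OT transformation has $\liminf\mathrm{Eff}\ge a^{-1}\int r_1^2\,dH$.*

*(b) Every sequential transformation has $\limsup\mathrm{Eff}\le\rho+(1-\rho)\eta$. This remains true if $\mathcal T$ is added to its output.*

*Consequently the OT transformation is lossless if $d=o(\log n)$, and otherwise no sequential transformation is lossless.*

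*Proof.* Appendix A.5.

## 5 Limits for all calibrated transformations

### 5.1 Upper bounds

Calibration must hold however censoring depends on the covariate. This constrains a transformation even when censoring is in fact independent of the covariate. Write $\mathbf C=(C_1,\dots,C_n)$.

**Lemma 5.1.** *Under Assumption 2, the output of a calibrated transformation is independent of $(\mathbf X,\mathbf C)$.*

*Proof.* Appendix A.6.

When $d$ is of order $n$, the law of the score depends noticeably on which individuals have long follow-up. An output independent of $\mathbf C$ cannot reproduce that dependence.

**Theorem 5.1.** *Under Assumption 2, for all $n$ and $d$, every calibrated transformation satisfies*
$$\text{(a)}\quad \mathrm{Eff}\le1-\kappa\Big(\frac{\operatorname{Var}F(C)}{a}\cdot\frac d{n+d}\Big)^2,\qquad\qquad\text{(b)}\quad \mathrm{Eff}\le\eta\,\frac{(\sqrt n+\sqrt d)^2+1}{d}.$$

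*Proof.* Appendix A.7.

### 5.2 Imputation

When $d/n\to\infty$, bound (b) is attained without looking at the covariates. Let $E_k$ and $E_i'$ be independent standard exponential variables, and define
$$\Lambda^*(t)=\sum_{k:\,t_k\le t}\frac{E_k}{Y_k},\qquad Z_i^*=\Lambda^*(Z_i),\qquad T_i^*=Z_i^*+(1-\Delta_i)E_i'.$$
This combines the redistribution to the right of Efron (1967) with the randomized cumulative hazard that appears in Lo (1993) and Cui and Hannig (2019).

Let $\mathcal H_s$ be generated by $\mathbf X$ and the indicators $1\{Z_i^*\le r\}$ and $1\{T_i^*\le r\}$ for all $i$ and all $r\le s$.

**Lemma 5.2.** *Under every null law, the processes $M_i^*(s)=1\{T_i^*\le s\}-\min(T_i^*,s)$ are orthogonal $(\mathcal H_s)$-martingales. Given $\mathcal H_s$, the variables $T_i^*-s$ with $T_i^*>s$ are i.i.d. standard exponential. Moreover,*
$$\sum_{i=1}^nE\,(Z_i^*-\Lambda(Z_i))^2\le4(1+\log n).\tag{1}$$

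**Theorem 5.2.** *The transformation $\tilde T=T^*$ is calibrated. Under Assumption 2 its efficiency tends to $\eta$, for any sequence of dimensions.*

*Proofs.* Appendix A.8.

By Theorem 4.2(b), imputation therefore retains asymptotically at least as much information as optimal transport once $d\gg\log n$.

## 6 Data transformation based on rotations

### 6.1 Objective and intuition

A sequential transformation tries to reproduce each term of the score. In high dimension it fails, because no available covariate is close to the one that failed. We instead reproduce the sum of the terms over a short time interval.

We write each event indicator in the interval as a function of many Gaussian increments. The sum is then almost linear in each layer of increments. We rotate each layer so that the real and synthetic sums are driven by the same $d$ Gaussian variables. Rotation preserves the Gaussian law, which makes the output exactly calibrated.

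### 6.2 Definition of the transformation

Let $d\le n$, and set
$$h=(d/n)^{1/4},\qquad K=\lceil n/d\rceil,\qquad q=1-e^{-h}.$$
Choose $\tau$ with $P(N(0,K)>\tau)=q$. For an $n\times K$ array $g$ with columns $g_1,\dots,g_K$, let $\Gamma_{i\ell}(g)$ be the density at $\tau$ of $N(\sum_{r<\ell}g_{ir},\,K-\ell+1)$.

By the singular value decomposition, any $d\times n$ matrix $A$ can be written as $(AA^\top)^{1/2}V$ with $VV^\top=I_d$. We fix a measurable choice $V(A)$.

> **Algorithm 2: Rotation transformation**
>
> Compute $Z^*$ and $T^*$ as in Section 5.2. Set $R_0'=\{1,\dots,n\}$. For $j=0,1,\dots$, until $R_j'$ is empty:
>
> 1. Let $R_j=\{i:Z_i^*>jh\}$. Set $b_i=1\{T_i^*\le(j+1)h\}$ for $i\in R_j$. Draw the other $b_i$ independently from $\mathrm{Bernoulli}(q)$.
> 2. Draw a standard Gaussian $n\times K$ array $g$, conditioned on $1\{\sum_\ell g_{i\ell}>\tau\}=b_i$ for all $i$.
> 3. Build an array $g'$ column by column. For $\ell=1,\dots,K$, let $A_\ell$ have columns $1\{i\in R_j\}\Gamma_{i\ell}(g)X_i$, and let $A_\ell'$ have columns $1\{i\in R_j'\}\Gamma_{i\ell}(g')X_i$. With $V=V(A_\ell)$, $V'=V(A_\ell')$ and a fresh $\zeta\sim N(0,I_n)$, set
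> $$g_\ell'=V'^\top Vg_\ell+(I_n-V'^\top V')\zeta.$$
> 4. Set $b_i'=1\{\sum_\ell g_{i\ell}'>\tau\}$. Put $\tilde T_i=j$ for each $i\in R_j'$ with $b_i'=1$. The other members of $R_j'$ form $R_{j+1}'$.
>
> **Output:** $\tilde T$.

The algorithm needs no knowledge of the lifetime or censoring distribution. A round costs $O(Knd^2)=O(n^2d)$ operations. Under a null law, the expected number of rounds is $O(h^{-1}\log n)$.

### 6.3 Theoretical results

**Theorem 6.1.** *Algorithm 2 is calibrated. Under every null law,*
$$\frac1{nd}\,E\big\|S-E[S\mid\mathbf X,\tilde T]\big\|^2\le\kappa\Big\{\Big(\frac dn\Big)^{1/4}+\frac1d\Big\}.$$
*If $C\perp X$, the term $1/d$ can be omitted.*

*Proof.* Appendix A.9.

The bound is uniform over all covariate-dependent censoring, and the proof of calibration does not use the Gaussian law of $X$. Combining Theorems 5.1, 5.2 and 6.1 answers the question in the title.

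**Corollary 6.1.** *Under Assumption 2, a lossless sequence of calibrated transformations exists if and only if $d=o(n)$. If $d/n\to\infty$, the largest attainable efficiency tends to $\eta$.*

Table 1 collects the results.

| | $d\ll\log n$ | $d\asymp\log n$ | $\log n\ll d\ll n$ | $d\asymp n$ | $d\gg n$ |
|---|---|---|---|---|---|
| OT transformation | $1$ | $<1$ | $\le\eta$ | $\le\eta$ | $\le\eta$ |
| Imputation | $\eta$ | $\eta$ | $\eta$ | $\eta$ | $\eta$ |
| Best calibrated | $1$ | $1$ | $1$ | $<1$ | $\eta$ |

*Table 1: Limiting efficiency under Assumption 2.*

## 7 Numerical evaluation of the limits

Let $T$ and $C$ be exponential with $60\%$ of the events observed, the proportion in the main experiments of RSS. Then $\eta=5/7$. Also $p=y/(0.4+0.6y)$, where $y=P(Z\ge t)$ is uniform on $[0,1]$ under $H/a$. Table 2 evaluates Corollary 4.1 and Theorem 4.2(b). Its entries are limits computed from the formulas, not simulation results.

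| $d/\log n$ | $0$ | $1$ | $2$ | $10$ | $\infty$ |
|---|---|---|---|---|---|
| Correlation $\rho$ | 1 | 0.93 | 0.80 | 0.43 | 0 |
| Pitman efficiency, linear effect | 1 | 0.95 | 0.86 | 0.66 | 0.50 |
| Pitman efficiency, U-shaped effect | 1 | 0.91 | 0.77 | 0.56 | 0.50 |
| Bound on Eff for any sequential coupling | 1 | 0.98 | 0.94 | 0.84 | 0.71 |

*Table 2: The OT transformation with exponential lifetimes and censoring.*

In high dimension, the best weighted log-rank test after the OT transformation needs about twice as many individuals as the score test on the original data.

## 8 Discussion

The transformation of RSS carries $o(\log n)$ Gaussian covariates without loss. The best calibrated transformation carries $o(n)$, and neither range can be extended. In fixed dimension and under independent censoring, the OT transformation loses no information to first order, so any deficit in that setting is a finite-sample effect or is due to the statistic.

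Our results concern Fisher information and tests directed at a projection of the covariate. They do not determine the power of HSIC computed from all $d$ coordinates at once. We also leave open the exact value of Eff between the two bounds of Theorem 4.2, the optimal efficiency when $d/n$ has a finite positive limit, and the extension to correlated or non-Gaussian covariates.

## A Appendix

### A.1 Tools

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. We use the standard theory of counting process martingales (Andersen et al., 1993), Le Cam's lemmas (van der Vaart, 1998), and three further facts.

- If a martingale difference array has $E\max_k\xi_{nk}^2\to0$ and $\sum_k\xi_{nk}^2\to v$ in probability, with $v$ constant, then $\sum_k\xi_{nk}\Rightarrow N(0,v)$ (Hall and Heyde, 1980, Theorem 3.2).
- Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ (Powers and Størmer, 1970).
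- We have $E\|\mathbf X\|\le\sqrt n+\sqrt d$. Also $\|\mathbf X\|$ has variance at most one and standard sub-Gaussian tails about its mean (Davidson and Szarek, 2001).

Let $U=\sum_k(X_{\iota_k}-\bar X_k)$. Under a null law, $S-U$ is the integral of the risk set mean against the martingale $\sum_i\{\Delta_i1\{Z_i\le t\}-\Lambda(\min(Z_i,t))\}$. The martingale isometry gives the equality in
$$E\|S-U\|^2=E\sum_k\|\bar X_k\|^2\le\begin{cases}d(1+\log n)&\text{if }C\perp X,\\ 8n+2d(1+\log n)&\text{always.}\end{cases}\tag{2}$$

For the first bound, $E[\|\bar X_k\|^2\mid\mathcal T]=d/Y_k$ and the $Y_k$ are distinct. For the second, use $Ee^{\chi^2_d/4}=2^{d/2}$ and $\binom ny\le(en/y)^y$. By Jensen's inequality, the largest squared norm of the mean of $y$ covariates has expectation at most $4\log(en/y)+2d/y$. Now sum over $y$.

### A.2 Proofs of Lemmas 3.1 and 4.1

*Lemma 3.1.* On $\{k\le N\}$, the index $\iota_k$ is uniform on $\mathrm{AR}_k$ given $\mathbf X$, $t_k$ and the past. So $\sigma_k$ is uniform on $L_k$. On $\{k>N\}$ this holds by construction. Hence $\sigma$ is a uniform permutation given $\mathbf X$.

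Under Assumption 2, the individuals leave observation in uniformly random order given $(\mathbf X,\mathcal T)$. The same argument then applies conditionally on $\mathcal T$. ∎

*Lemma 4.1.* Since $d\ge2$, almost surely no three covariates are collinear. Suppose inductively that $\mathrm{AR}_k\subseteq L_k$, and that $P_k(i,i)<1/|L_k|$ for some $i\in\mathrm{AR}_k$. Then $P_k(i,j)>0$ and $P_k(i',i)>0$ for some $j\ne i$ and $i'\ne i$. Moving a little mass from these two pairs to $(i,i)$ and $(i',j)$ strictly lowers the cost, which is a contradiction.

Hence $P_k(i,i)=1/|L_k|=p_k/Y_k$ for all $i\in\mathrm{AR}_k$. The remainder has uniform marginals on $\mathrm{AR}_k$ and $L_k\setminus\mathrm{AR}_k$, and it must itself be optimal. Finally, $\sigma_k$ either equals $\iota_k$ or lies outside $\mathrm{AR}_k$, so $\mathrm{AR}_{k+1}\subseteq L_{k+1}$. ∎

### A.3 Proof of Theorem 4.1

Passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$. The maps $k\mapsto\iota_k$ and $k\mapsto\sigma_k$ are injective, so the empirical absolute moments of both arguments of $f$ are bounded by those of the i.i.d. variables $u^\top X_i$. By truncation and approximation we may therefore take $f$ bounded and Lipschitz.

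Given $\mathcal T$, each of the sets $\mathrm{AR}_k$ and $L_k$ is independent of $\mathbf X$, by Lemma 3.1. The pair of sets need not be, and we use only the two separate statements.

*Constant $d$.* Here $\rho=1$. Given $\mathcal T$, each of the two sets indexes an i.i.d. Gaussian sample. The empirical law of such a sample converges to $N(0,I_d)$ in expected earth mover's distance as its size grows. By the triangle inequality, $n^{-1}\sum_k\|X_{\iota_k}-X_{\sigma_k}\|\to0$ in mean. After replacing $\sigma_k$ by $\iota_k$, the claim is the law of large numbers.

From now on let $d\to\infty$.

*Step 1: caps.* Let $c_{ij}$ be the cosine of the angle between $X_i$ and $X_j$, and let $c_i^*=\max_{j\ne i}c_{ij}$. The density of $c_{12}$ is proportional to $(1-x^2)^{(d-3)/2}$. So for fixed $r\in(0,1)$,
$$\pi(r):=P(c_{12}\ge r)=(1-r^2)^{d/2+o(d)},$$
while $\pi(r)\ge1/2$ for $r\le0$. Since $n=(1-\rho_n^2)^{-d/2}$, we have $n\pi(r)\to\infty$ for $r<\rho$ and $n\pi(r)\to0$ for $r>\rho$. A union bound gives
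$$E(c_1^*-\rho)_+\to0.\tag{3}$$

*Step 2: a good coupling.* Condition on $\mathcal T$. Fix $\varepsilon\in(0,1)$ and $r\in(-1,\rho)$. Consider a $k$ for which $A=\mathrm{AR}_k$ and $B=L_k\setminus\mathrm{AR}_k$ both have at least $\varepsilon n$ elements. Call $i\ne j$ neighbours if $c_{ij}\ge r$, and write $\pi=\pi(r)$.

Given $A$, the number of neighbours in $A$ of a fixed $i$ is binomial. Its mean absolute deviation from $\pi|A|$ is at most $\sqrt{n\pi}+1$. The same holds for $L_k$. By subtraction it holds for $B$ with twice the bound.

Give mass $1/(\pi|A||B|)$ to each neighbouring pair in $A\times B$. Let $\delta$ be the sum of the $\ell^1$ distances of the two marginals from the uniform laws on $A$ and $B$. Summing the deviations over all $i\le n$ gives
$$E\delta\le\frac{3(\sqrt{n\pi}+1)}{\varepsilon^2n\pi}\to0.$$
Following Altschuler et al. (2017), scale down the rows with too much mass, then the columns with too much mass, and complete the result to a coupling. This coupling has mass at least $1-2\delta$ on neighbours.

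*Step 3: the optimal coupling.* Under any coupling of $A$ and $B$, the means of $\|X_i-X_j\|/\sqrt d$ and of $\sqrt{2-2c_{ij}}$ differ by at most
$$\delta'=\frac1{\varepsilon n}\sum_{i=1}^n\Big|\frac{\|X_i\|}{\sqrt d}-1\Big|,$$
and $E\delta'\to0$. The optimality of $Q_k$ gives
$$\sum_{i,j}Q_k(i,j)\sqrt{2-2c_{ij}}\le\sqrt{2-2r}+4\delta+2\delta'.$$

In the other direction,
$$\sum_{i,j}Q_k(i,j)(c_{ij}-\rho)_+\le\frac1{\varepsilon n}\sum_i(c_i^*-\rho)_+,$$
which tends to zero in mean by (3).

So under $Q_k$ the difference $\sqrt{2-2c_{ij}}-\sqrt{2-2\rho}$ has a negligible negative part. Letting $r\uparrow\rho$ shows that its expectation is asymptotically at most zero. Hence $E\sum Q_k(i,j)|c_{ij}-\rho|\to0$, uniformly in $\mathcal T$ and in the $k$ considered.

Among the other $k$, at most $\sqrt\varepsilon\,n$ have $Y_k<\sqrt\varepsilon\,n$, and the rest have $1-p_k\le\sqrt\varepsilon$. Letting $\varepsilon\downarrow0$ gives
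$$\frac1n\sum_{k\le N}1\{\sigma_k\ne\iota_k\}\,|c_{\iota_k\sigma_k}-\rho|\xrightarrow{P}0.\tag{4}$$

By the Glivenko–Cantelli theorem, $p_k-p(t_k)\to0$ uniformly over $k$ with $Y_k\ge\varepsilon n$. The variables $1\{\sigma_k=\iota_k\}-p_k$ are martingale differences. Therefore
$$\frac1n\sum_{k\le N}w(t_k)1\{\sigma_k=\iota_k\}\xrightarrow{P}\int wp\,dH.\tag{5}$$

*Step 4: projection.* We use the random projection argument of Diaconis and Freedman (1984). Rotating all covariates leaves the joint law of $(\mathbf X,\mathcal T,\iota,\sigma)$ unchanged. So we may replace $u$ by $\zeta/\|\zeta\|$ for an independent $\zeta\sim N(0,I_d)$. Since $\|X_i\|/\|\zeta\|\to1$ in probability, we may then replace $u^\top X_i$ by $z_i=\zeta^\top X_i/\|X_i\|$.

Given the data and $\sigma$, the $z_i$ are jointly normal with correlations $c_{ij}$. The conditional mean of our average is $n^{-1}\sum_kw(t_k)\bar f(c_{\iota_k\sigma_k})$. It converges to the stated limit by (4) and (5).

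The conditional covariance of $f(z_{\iota_k},z_{\sigma_k})$ and $f(z_{\iota_l},z_{\sigma_l})$ is a uniformly continuous function of a $4\times4$ correlation matrix. It vanishes when the four cross-correlations do. Now $\iota$ and $\sigma$ are injective, and $n^{-2}\sum_{i,j}Ec_{ij}^2\le1/n+1/d$. So the conditional variance of the average tends to zero in mean. ∎

### A.4 Proof of Corollary 4.1

Let $V^0$ be defined like $V_w$, with $\iota_k$ and $\mathrm{AR}_k$ in place of $\sigma_k$ and $L_k$, and with weight one. Under the null law, $V^0$ and $V_w$ are sums of martingale differences in a common filtration. Their terms are bounded by a constant times $\max_i|\psi_i|/\sqrt n$, which tends to zero in $L^2$.

Given $\mathcal T$, the two centering averages have second moments $1/Y_k$ and $1/|L_k|$. They are therefore negligible in the sums of squares and products. For $f(x,y)=\psi(x)\psi(y)$ we have $\bar f(r)=r^m$. Theorem 4.1, the martingale central limit theorem and the Cramér–Wold device show that $(V^0,V_w)$ is asymptotically centered normal. The variances are $a$ and $\int w^2dH$, and the covariance is $\int wr_m\,dH$.

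Since $\max_i|\psi_i|/\sqrt n\to0$ and $E\Lambda(Z)=a$, the log-likelihood ratio is
$$\sum_i\Big\{\frac{\theta\Delta_i\psi_i}{\sqrt n}-\Lambda(Z_i)\big(e^{\theta\psi_i/\sqrt n}-1\big)\Big\}=\frac\theta{\sqrt n}\sum_iM_i\psi_i-\frac{\theta^2a}2+o_P(1).$$
As in (2), $n^{-1/2}\sum_iM_i\psi_i-V^0\to0$ in $L^2$. Le Cam's first and third lemmas give the stated limit under the alternatives, and also $V^0\Rightarrow N(\theta a,a)$.

The Pitman efficiency is thus $(\int wr_m\,dH)^2/(a\int w^2dH)$. By the Cauchy–Schwarz inequality it is largest at $w=r_m$. ∎

### A.5 Proof of Theorem 4.2

*(a)* Take $m=1$, $w=r_1$ and a coordinate vector $u$. Under the null law, the second moments of $V_w$ and $u^\top S/\sqrt n$ converge to those of their normal limits in A.4. Their squares are therefore uniformly integrable. It follows that $EV_w^2$ and $E[V_w\,u^\top S]/\sqrt n$ both tend to $\int r_1^2dH$.

Write $V_w$ as a sum over $k\le n$ with weights $w(t_k)1\{k\le N\}$. Replace each weight by its expectation to obtain a statistic $V'$, which is a function of $(\mathbf X,\sigma)$. By Lemma 3.1,
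$$E(V_w-V')^2\le\frac1n\sum_{k=1}^n\operatorname{Var}\big(w(t_k)1\{k\le N\}\big).$$

For almost every $s<a$, the time $t_{\lceil ns\rceil}$ converges in probability to $H^{-1}(s)$, and $w$ is continuous there. For $s>a$ we have $P(\lceil ns\rceil\le N)\to0$. So the bound tends to zero by dominated convergence.

The Cauchy–Schwarz inequality against $V'$ now gives
$$\liminf\frac1nE\big(E[u^\top S\mid\mathbf X,\sigma]\big)^2\ge\int r_1^2\,dH.$$
By symmetry the expectation is the same for every coordinate, which proves (a).

*(b)* We may assume $\rho<1$, so that $d\to\infty$. Let $\mathcal F_k$ be generated by $\mathbf X$, $\mathcal T$ and $\sigma_1,\dots,\sigma_k$. Put $\xi_k=X_{\iota_k}-\bar X_k$.

Given $(\mathbf X,\mathcal T)$ and everything up to step $k$, the rest of $\sigma$ is a uniform ordering of $L_{k+1}$. Hence $E[\xi_k\mid\mathcal F_n]=E[\xi_k\mid\mathcal F_k]$. These vectors are orthogonal, since $E[\xi_k\mid\mathcal F_{k-1}]=0$. Using (2) twice,
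$$\big(E\|E[S\mid\mathcal F_n]\|^2\big)^{1/2}\le\Big(E\sum_{k\le N}\|E[X_{\iota_k}\mid\mathcal F_k]\|^2\Big)^{1/2}+2\sqrt{d(1+\log n)}.\tag{6}$$

Let $\hat G_k$ be the product of $1-1/y$ over the censorings before $t_k$, where $y$ is the number at risk at that censoring. This is the Kaplan–Meier estimate of $G(t_k)$. We claim that
$$P(\iota_k=i\mid\mathcal F_k)\le\hat G_k\quad\text{for every }i.\tag{7}$$

To prove this, fix $(\mathbf X,\mathcal T)$, the individual $i$, and distinct $s_1,\dots,s_k$. Go through the observations in time order up to $t_k$, and multiply the following factors.

- The $l$-th event contributes $(n-l+1)1\{\sigma_l=s_l\}$.
- A censoring at which $i$ is among $y$ individuals at risk contributes $1\{i\text{ is not the one censored}\}/(1-1/y)$. Here $y\ge2$, because an event is still to come.
- Any other censoring contributes $1$.

While the product is nonzero, the next factor has conditional mean one. So the product has mean one. On the event $\{\iota_k=i,\ \sigma_1=s_1,\dots,\sigma_k=s_k\}$ it equals $n(n-1)\cdots(n-k+1)/\hat G_k$. Since $\sigma$ is uniform, (7) follows.

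Now condition on $\mathcal T$. Write $\iota=\iota_k$, and let $\iota'$ be a conditionally independent copy of $\iota$ given $\mathcal F_k$. Each of $\iota$ and $\iota'$ is independent of $\mathbf X$, and $P(\iota=\iota')\le\hat G_k$ by (7). Also
$$c_{\iota\iota'}\le\rho+(1-\rho)1\{\iota=\iota'\}+(c_\iota^*-\rho)_+.$$
Together with (3) and the concentration of $\|X_i\|/\sqrt d$, this gives, uniformly in $k$ and $\mathcal T$,
$$\frac1dE\|E[X_\iota\mid\mathcal F_k]\|^2=\frac1dE[X_\iota^\top X_{\iota'}]\le\rho+(1-\rho)\hat G_k+o(1).$$

The Kaplan–Meier estimator is uniformly consistent on $\{t:P(Z\ge t)\ge\varepsilon\}$ for every $\varepsilon>0$. So $n^{-1}\sum_k\hat G_k\to\int G\,dH=a\eta$ in mean. Substituting in (6) proves (b).

The final assertion follows by passing to subsequences, since $\rho_n\to1$ if and only if $d=o(\log n)$. ∎

### A.6 Proof of Lemma 5.1

Fix a Borel set $J\subseteq\mathbb R^n$, and let
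$$\varphi(\mathbf x,\mathbf c)=P(\tilde T\in J\mid\mathbf X=\mathbf x,\mathbf C=\mathbf c)-\nu(J).$$
This function is the same for all null laws with lifetime distribution $F$.

Take disjoint Borel sets $A_1,\dots,A_n\subseteq\mathbb R^d$, and Borel sets $B_1,\dots,B_n$ with $P(C\in B_i)>0$. Form another null law by conditioning the censoring time to lie in $B_i$ whenever the covariate lies in $A_i$. Calibration under that law says that, under the original law,
$$E\Big[\varphi(\mathbf X,\mathbf C)\prod_i1\{X_i\in A_i,\ C_i\in B_i\}\Big]=0.$$
This also holds trivially if some $B_i$ has probability zero.

By the $\pi$–$\lambda$ theorem, $\varphi=0$ almost surely on the event that $\mathbf X$ lies in a given product of disjoint balls. Countably many such products cover all configurations of distinct covariates. So $\varphi=0$ almost surely. ∎

### A.7 Proof of Theorem 5.1

Write $\hat S=E[S\mid\mathbf X,\tilde T]$, so that $E\|S-\hat S\|^2=(1-\mathrm{Eff})\,nda$.

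*(a)* Let $v=\operatorname{Var}F(C)$ and
$$B=\sum_i(F(C_i)-a)X_iX_i^\top.$$
Then $\|B\|\le\|\mathbf X\|^2$. Since $EF(C)=a$, Lemma 5.1 gives $E[\hat S^\top B\hat S]=0$. On the other hand,
$$E[S^\top BS]=\sum_{i,j}E[(F(C_i)-a)F(C_j)]\;E(X_i^\top X_j)^2=nv\,d(d+2).$$

The difference of the two quadratic forms is $(S-\hat S)^\top B(S+\hat S)$. Also $E[\|S+\hat S\|^2\mid\mathbf X]\le4a\|\mathbf X\|_F^2$. By the Cauchy–Schwarz inequality and A.1,
$$(nvd^2)^2\le(1-\mathrm{Eff})\,nda\cdot4a\,E\big[\|\mathbf X\|^4\|\mathbf X\|_F^2\big]\le\kappa\,(1-\mathrm{Eff})\,a^2n^2d^2(n+d)^2.$$
Rearranging proves (a).

*(b)* We have $M_i=\mu(T_i,C_i)$, where
$$\mu(t,c)=1\{t\le c\}-\Lambda(\min(t,c))$$
is nonincreasing in $t$. Put $\bar\mu(t)=E\mu(t,C)$. The process $c\mapsto\mu(T,c)$ is a martingale with variance $F(c)$. So, with an independent copy $C'$ of $C$,
$$\int\bar\mu^2\,dF=E[\mu(T,C)\mu(T,C')]=EF(\min(C,C'))=a\eta.$$

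Let $m_i=E[M_i\mid\mathbf X,\tilde T]$, and condition on $\mathbf X$. By Lemma 5.1, the law of $m_i$ given $C_i=c$ does not depend on $c$. Let $Q$ be a nonincreasing function such that $Q(T)$ has this law.

Among all couplings of two real laws, the monotone one maximizes the expected product. Hence
$$E[m_iM_i\mid\mathbf X,C_i=c]\le\int Q(t)\mu(t,c)\,dF(t).$$
Averaging over $c$ gives
$$E[m_i^2\mid\mathbf X]=E[m_iM_i\mid\mathbf X]\le\int Q\bar\mu\,dF\le\big(a\eta\,E[m_i^2\mid\mathbf X]\big)^{1/2}.$$
Thus
$$E[m_i^2\mid\mathbf X]\le a\eta.\tag{8}$$

Since $\|\hat S\|^2\le\|\mathbf X\|^2\sum_im_i^2$, we get $E\|\hat S\|^2\le na\eta\,E\|\mathbf X\|^2$. The bound on $\|\mathbf X\|$ in A.1 completes the proof. ∎

### A.8 Proofs of Lemma 5.2 and Theorem 5.2

*Lemma 5.2.* Put $s_0=0$ and $s_k=\Lambda^*(t_k)$. For $s_{k-1}\le s<s_k$, the set $\{i:Z_i^*>s\}$ equals $\mathrm{AR}_k$. For $s\ge s_N$ it is empty.

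Given the history at time $s_{k-1}$, which includes $\mathrm{AR}_k$, the gap $s_k-s_{k-1}$ is exponential with rate $Y_k$. Independently of the gap, $\iota_k$ is uniform on $\mathrm{AR}_k$. This is the law of the first ring among independent unit-rate clocks, one for each member of $\mathrm{AR}_k$. Each censored individual has its own unit-rate clock $E_i'$.

So every individual has intensity one until $T_i^*$, and no two fail together. This proves the martingale statement.

For any set $A$ and times $u_i\ge0$, it follows that
$$s\mapsto\prod_{i\in A}1\{T_i^*>\min(s,u_i)\}\,e^{\min(s,u_i)}$$
is a martingale. Indeed, it is a product of bounded martingales of finite variation without common jumps. For $u_i\ge s$ this gives
$$P(T_i^*>u_i\text{ for all }i\in A\mid\mathcal H_s)=\prod_{i\in A}1\{T_i^*>s\}\,e^{-(u_i-s)},$$
which is the second statement.

For (1), return to the original time scale and reveal $E_k$ at time $t_k$. Then $\Lambda^*(t)-\Lambda(\min(t,\max_iZ_i))$ is a martingale with quadratic variation $\sum_{t_k\le t}E_k^2/Y_k^2$. Stop it at the $m$-th largest of the $Z_i$. Until then the $Y_k$ are distinct and at least $m$, so its second moment is at most $2\sum_{y\ge m}y^{-2}\le4/m$. Summing over $m$ gives (1). ∎

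*Theorem 5.2.* Calibration is Lemma 5.2 at $s=0$.

Under Assumption 2, $(M,T^*)$ is independent of $\mathbf X$. By symmetry, $a\,\mathrm{Eff}=E(E[M_1\mid T^*])^2$. This is at most $a\eta$ by (8).

For the lower bound, let $T^\circ=\Lambda(Z_1)+(1-\Delta_1)E_1'$. By lack of memory, $(T^\circ,M_1)$ has the law of $(\Lambda(T_1),M_1)$. By (1) and symmetry, $T_1^*-T^\circ\to0$ in probability. For bounded continuous $f$,
$$a\,\mathrm{Eff}\ge E[2M_1f(T_1^*)-f(T_1^*)^2]\to E[2M_1f(T^\circ)-f(T^\circ)^2].$$
The supremum of the right side over $f$ is $E(E[M_1\mid\Lambda(T_1)])^2=\int\bar\mu^2dF=a\eta$. ∎

### A.9 Proof of Theorem 6.1

We let the rounds continue for all $j\ge0$, which does not change the output. Let $\mathcal P_j$ be generated by $\mathcal H_{jh}$ and all variables drawn in rounds $0,\dots,j-1$.

*Step 1: calibration.* By Lemma 5.2, the $b_i$ of round $j$ are i.i.d. $\mathrm{Bernoulli}(q)$ given $\mathcal P_j$. So $g$ is a standard Gaussian array independent of $\mathcal P_j$.

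Given $\mathcal P_j$ and the earlier columns of $g$ and $g'$, the matrices $V$ and $V'$ are fixed. Then $g_\ell'$ is centered Gaussian with covariance $V'^\top V'+(I_n-V'^\top V')=I_n$. Hence $g'$ is also a standard Gaussian array independent of $\mathcal P_j$. The $\tilde T_i$ are therefore i.i.d. geometric and independent of $\mathbf X$.

We also record that
$$V'g_\ell'=Vg_\ell.\tag{9}$$

*Step 2: discretizing the score.* Let
$$S^*=\sum_i(\Delta_i-Z_i^*)X_i=U+\sum_k(1-E_k)\bar X_k.$$
By (2), $E\|S-S^*\|^2\le4E\sum_k\|\bar X_k\|^2$.

With the indicators of round $j$, define
$$U_j=\sum_{i\in R_j}(b_i-q)X_i,\qquad U_j'=\sum_{i\in R_j'}(b_i'-q)X_i.$$
We have $\Delta_i-Z_i^*=\int1\{s\le Z_i^*\}\,dM_i^*(s)$. For $i\in R_j$, we also have
$$b_i-q=\int_{(jh,(j+1)h]}e^{s-(j+1)h}\,dM_i^*(s).$$

Thus $S^*-\sum_jU_j=\sum_iX_i\int e_i\,dM_i^*$ for predictable processes $e_i$. They satisfy $|e_i|\le h$ up to $Z_i^*$, $|e_i|\le1$ on $(Z_i^*,Z_i^*+h]$, and $e_i=0$ afterwards. The martingale isometry gives
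$$E\Big\|S^*-\sum_jU_j\Big\|^2\le\sum_iE\big[\|X_i\|^2(h^2T_i^*+h)\big]\le2ndh.\tag{10}$$

*Step 3: the approximating statistic.* Let
$$\Sigma_j=E[XX^\top1\{\Lambda(Z)>jh\}],\qquad W_j=(e^{jh}\Sigma_j)^{1/2}.$$
Since $Z\le T$ and $T\perp X$, we have $\Sigma_j\preceq e^{-jh}I_d$, and so $\|W_j\|\le1$.

The vector $\sum_jW_jU_j'$ is a function of $(\mathbf X,\tilde T)$. It therefore suffices to bound its distance from $S$. The vectors $U_j-W_jU_j'$ are martingale differences for $(\mathcal P_j)$, so it remains to bound $\sum_jE\|U_j-W_jU_j'\|^2$.

*Step 4: linearizing the indicators.* Write $\Gamma_{i\ell}=\Gamma_{i\ell}(g)$, $v_\ell=E\Gamma_{i\ell}^2$ and $\omega_\ell=(E\Gamma_{i\ell}^4)^{1/2}$, so that $v_\ell\le\omega_\ell$.

Gaussian integration by parts gives $\Gamma_{i\ell}=E[b_ig_{i\ell}\mid g_{i1},\dots,g_{i,\ell-1}]$. So the residual $b_i-q-\sum_\ell\Gamma_{i\ell}g_{i\ell}$ is centered, with variance $q(1-q)-\sum_\ell v_\ell$. In particular $\sum_\ell v_\ell\le h$.

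Let
$$\phi(r)=\frac{\exp\{-\tau^2/(K(1+r))\}}{2\pi\sqrt{1-r^2}}$$
be the standard bivariate normal density with correlation $r$ at the point $(\tau,\tau)/\sqrt K$. It increases on $[0,1)$. It is the derivative in $r$ of the corresponding upper orthant probability (Plackett, 1954), so $\int_0^1\phi=q(1-q)$.

Now $v_\ell$ is the joint density at $(\tau,\tau)$ of two Gaussian sums of length $K$ that share their first $\ell-1$ terms. Hence $v_\ell=\phi((\ell-1)/K)/K$, and the residual variance is at most
$$\int_{1-1/K}^1\phi(r)\,dr\le K^{-1/2}.$$

With $m=K-\ell+1$, we also have $v_\ell\le1/(2\pi\sqrt{Km})$ and $\Gamma_{i\ell}^2\le1/(2\pi m)$. Therefore
$$\sum_\ell\omega_\ell\le\frac{K^{-1/4}}{2\pi}\sum_{m=1}^Km^{-3/4}\le1.$$

Given $\mathcal P_j$, the residuals are independent over $i$. Moreover $R_j\subseteq\{i:T_i^*>jh\}$, and $T^*$ is independent of $\mathbf X$. It follows that
$$E\Big\|U_j-\sum_\ell A_\ell g_\ell\Big\|^2\le nd\,e^{-jh}K^{-1/2}.\tag{11}$$
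The same bound holds for $U_j'-\sum_\ell A_\ell'g_\ell'$.

*Step 5: comparing the linear parts.* By (9),
$$A_\ell g_\ell-W_jA_\ell'g_\ell'=\big\{(A_\ell A_\ell^\top)^{1/2}-W_j(A_\ell'A_\ell'^\top)^{1/2}\big\}Vg_\ell.$$
The vector $Vg_\ell$ is standard Gaussian given the earlier layers, so these terms are orthogonal in $\ell$.

Note that $(nv_\ell\Sigma_j)^{1/2}=W_j(nv_\ell e^{-jh})^{1/2}$. By the Powers–Størmer inequality, the second moment of term $\ell$ is at most
$$2E\|A_\ell A_\ell^\top-nv_\ell\Sigma_j\|_1+2E\|A_\ell'A_\ell'^\top-nv_\ell e^{-jh}I_d\|_1.\tag{12}$$

The first matrix in (12) is the sum of
$$\sum_{i\in R_j}(\Gamma_{i\ell}^2-v_\ell)X_iX_i^\top,\qquad v_\ell\sum_i\big(1\{\Lambda(Z_i)>jh\}X_iX_i^\top-\Sigma_j\big)\tag{13}$$
and
$$v_\ell\sum_i\big(1\{Z_i^*>jh\}-1\{\Lambda(Z_i)>jh\}\big)X_iX_i^\top.\tag{14}$$

The two matrices in (13), and the second matrix in (12), are sums of independent centered terms. For the first of them this holds given $\mathcal P_j$. We use $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$ and $E\|X\|^4\le3d^2$. Each of the three then has expected trace norm at most $\omega_\ell\sqrt{3nd^3}\,e^{-jh/2}$.

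Since $\sum_\ell\omega_\ell\le1$ and $\sum_je^{-jh/2}\le3/h$, their total over $\ell$ and $j$ is at most $\kappa\,nd\,h^{-1}\sqrt{d/n}$.

In (14), the two indicators of individual $i$ differ for at most $1+|Z_i^*-\Lambda(Z_i)|/h$ values of $j$. Using $\sum_\ell v_\ell\le h$ and (1), the total expected trace norm is at most
$$\sum_iE\big[\|X_i\|^2\,(h+|Z_i^*-\Lambda(Z_i)|)\big]\le ndh+\kappa\,d\sqrt{n(1+\log n)}.$$

*Step 6: conclusion.* Combining these bounds with (10) and (11),
$$\frac1{nd}E\Big\|S-\sum_jW_jU_j'\Big\|^2\le\kappa\Big\{h+\frac{K^{-1/2}+\sqrt{d/n}}h+\sqrt{\frac{1+\log n}n}+\frac1{nd}E\sum_k\|\bar X_k\|^2\Big\}.$$
By the choice of $h$ and $K$, the first three terms are at most $\kappa h$. By (2), the last is at most $\kappa h$ if $C\perp X$, and at most $\kappa(h+1/d)$ in general. ∎
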